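# Aspirations and Absorption in Repeated Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two satisficing players repeat a finite game with fixed aspirations and no trembles, using learning rules that obey five assumptions of Bendor, Mookherjee and Ray (1994). Suppose that no payoff equals its recipient's aspiration. Suppose also that some outcome satisfies both players, or that some action always satisfies its user and never the opponent. The central theorem of that paper says that play almost surely locks into such an outcome or action. This paper (i) proves the theorem at full strength, replacing the original case analysis by a single history of three plays, (ii) derives consequences for cooperation when aspirations are endogenous, and (iii) shows that the assumption used at the last of the three plays cannot be deleted.

## 1 Introduction

This paper concerns two players who judge each payoff against an aspiration level. A payoff above that level is a success, and reinforces the action just used. A payoff below it is a failure, and gives the other actions a chance. Bendor, Mookherjee and Ray (1994), henceforth BMR, showed that such players can sustain cooperation that is not a Nash equilibrium of the stage game.

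All three of their general results on cooperation rest on one absorption theorem, their Theorem 5.1, which is restated below as Theorem 4.1. Its original proof fixes a target and steers play towards it. The route depends on where the target lies and on who succeeds along the way, so that there are more than a dozen branches and four auxiliary probability bounds.

The proof given here has the same hypotheses and the same conclusion. It has three features.

1. No target is chosen. Apart from two immediate exits, one history of three plays makes *every* outcome available at some date.

2. No probability is estimated along that history. Only the supports of the mixed strategies matter, and compactness is used once, at the end.

3. No result of BMR is invoked. The only outside theorem is Lévy's zero-one law.

Section 2 explains the idea and its relation to earlier work. Section 3 sets out the model, and Section 4 contains the entire proof. Section 5 turns to cooperation, Section 6 gives an example, and Section 7 concludes.

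## 2 Overview of the Argument

Let A choose rows and B columns, and let $a$ and $b$ be their most likely actions. Because adaptation is slow, these two actions remain available for two more dates. Suppose that B fails at $(a,b)$, and that A fails at some outcome $(a,b')$ in the same row. Consider the history

$$(a,b),\quad (a,b'),\quad (a,b),$$

played at dates 0, 1 and 2. The first play frees B to try anything. The second frees A. The third frees B again, before A's alternatives have disappeared. The table shows a date at which each part of the game has positive probability.

| | column $b$ | other columns |
|---|---|---|
| row $a$ | date 1 | date 1 |
| other rows | date 2 | date 3 |

Wherever play is able to lock in, it therefore has a chance to do so. There is no need to ask how A fares at $(a,b)$, how B fares at $(a,b')$, or whether $b'=b$.

The closest earlier argument is that of BMR, and two ingredients come from it. The history above occurs in one of their branches, Subcase 2b(i), where it serves to reach one particular outcome. The lock-in estimate in Lemma 4.2 below is their inequality (7). The new observation is that this history covers the whole matrix, which makes the other routes unnecessary. The general plan of deducing absorption from reachability is standard; see, for instance, Young (1993).

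Yongacoglu, Hickey, Arslan, Pavel and Yüksel (2024) study a related reachability problem in pure actions, where satisfaction means playing a best response. The proof of their Theorem 15 also asks whether the dissatisfied player can make the opponent dissatisfied. The game in Section 6 is theirs.

Other later work changes or specializes the model. Karandikar, Mookherjee, Ray and Vega-Redondo (1998) let aspirations evolve in $2\times2$ games. Bendor, Mookherjee and Ray (2001) add inertia to the learning rule. Macy and Flache (2002) and Izquierdo, Izquierdo, Gotts and Polhill (2007) concentrate on Bush-Mosteller learning in $2\times2$ games. Apart from the original, I know of no earlier proof of the theorem under the 1994 assumptions.

## 3 The Model

Players A and B have finite action sets $\mathcal A$ and $\mathcal B$. Their payoffs $f$ and $g$ are defined on the set of *outcomes* $\mathcal C=\mathcal A\times\mathcal B$, and their aspirations are $F$ and $G$. Player A *succeeds* at $c$ if $f(c)>F$ and *fails* if $f(c)<F$. The same terms apply to B.

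### 3.1 Learning Rules

If A holds the mixed strategy $\alpha$, plays $a$ and receives $f$, his next strategy is $\alpha'=L^A(\alpha,a,f,F)$. The following are the assumptions of BMR. They are imposed on B's rule as well.

**(A1: continuity)** *$L^A(\alpha,a,f,F)$ is continuous in $(\alpha,F)$.*

**(A2: success)** *If $a$ succeeds, then $\alpha'(a)>0$ and $\alpha'(a)\ge\alpha(a)^k$, where $k\in(0,1)$ depends only on $(f,F)$.*

**(A3: failure)** *If $a$ fails, then $\alpha'$ gives positive weight to every action other than $a$.*

**(A4: failure, then success)** *If the player fails at date $t$ and succeeds at date $t+1$, then every action used at neither date has positive weight at date $t+2$.*

**(A5: slow adaptation)** *An action with weight at least $1/|\mathcal A|$ at date $t$ has positive weight at dates $t+1$ and $t+2$.*

In the language of BMR, success and failure are positive and negative direct feedback. The unused actions in (A4) are those that receive a positive and then a negative indirect feedback.

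### 3.2 The Learning Process

A *state* is a pair $\gamma=(\alpha,\beta)$ in the compact set $S=\Delta(\mathcal A)\times\Delta(\mathcal B)$. It is regarded as a distribution on outcomes, with $\gamma(a,b)=\alpha(a)\beta(b)$. At date $t$ an outcome $c_t$ is drawn from $\gamma_t$, and the two rules then determine $\gamma_{t+1}$. Write $P_\gamma$ for the law of this Markov process when $\gamma_0=\gamma$.

A *history* $w$ is a finite, possibly empty, sequence of outcomes. Let $P_\gamma(w)$ be the probability that play begins with $w$, and let $\gamma^w$ be the state obtained by updating $\gamma$ along $w$. For fixed $w$, both are continuous in $\gamma$, by (A1).

## 4 Absorption without Trembles

An outcome is *mutually favourable* (MF) if both players succeed there. An action is *uniformly good and bad* (UGB) if its user succeeds and the opponent fails, whatever the opponent plays. Call a set $T\subseteq\mathcal C$ a *trap* if it consists of a single MF outcome, or is the row or column of a UGB action.

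THEOREM **4.1** (BMR, Theorem 5.1) *Fix $(F,G)$ and assume (A1)–(A5). Suppose that $f(c)\ne F$ and $g(c)\ne G$ for every outcome $c$, and that a trap exists. Then, for any initial distribution on $S$, play almost surely remains in one trap from some date onward. That is, eventually one MF outcome is repeated forever, or one player repeats one UGB action forever.*

**Proof.** The first step is to show that a trap can always be reached.

LEMMA **4.1** *For every state $\gamma$ there are a history $w$ of length at most three and a trap $T$ with $P_\gamma(w)>0$ and $\gamma^w(T)>0$.*

**Proof of Lemma 4.1.** Call an action or outcome *available* if the current state gives it positive weight. It suffices to play available outcomes until an outcome belonging to a trap is available. Let $a$ and $b$ be actions of greatest weight under $\gamma$. They are available at date 0 and, by (A5), at dates 1 and 2.

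*Date 0.* If $(a,b)$ is MF, we are done. Otherwise someone fails there, and we may name the players so that B does. Play $(a,b)$.

*Date 1.* By (A3), all of B's actions other than $b$ are available. Hence **all of row $a$** is available. If A succeeds throughout this row, we are done: either B succeeds somewhere in it, which gives an MF outcome, or $a$ is UGB. Otherwise play an outcome $(a,b')$ at which A fails.

*Date 2.* By (A3), all of A's actions other than $a$ are available. Hence **all of column $b$** is available. Play $(a,b)$ again.

*Date 3.* B has just failed with $b$, so her other actions are available by (A3). A failed with $a$ at date 1 and used it again at date 2. His other actions are therefore available too, by (A3) if he failed again and by (A4) if he succeeded. Hence **every outcome outside row $a$ and column $b$** is available.

The three sets in bold cover $\mathcal C$, so one of them meets a trap. ∎

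The second step bounds the chance of staying in a trap. Let $k<1$ be the largest of the finitely many exponents that (A2) assigns to the two players' successful payoffs.

LEMMA **4.2** *For every state $\gamma$ and trap $T$,*

$$P_\gamma(c_t\in T\text{ for all }t\ge0)\ \ge\ \gamma(T)^{1/(1-k)}.$$

**Proof of Lemma 4.2.** The number $\gamma_t(T)$ has the form $\alpha_t(a)\beta_t(b)$, $\alpha_t(a)$ or $\beta_t(b)$. If $c_t\in T$, each action in this expression is played and succeeds, so (A2) gives $\gamma_{t+1}(T)\ge\gamma_t(T)^k$. Thus $\gamma_t(T)\ge\gamma(T)^{k^t}$ whenever $c_0,\dots,c_{t-1}\in T$. Multiply these bounds on the successive conditional probabilities, and use $\sum_{t\ge0}k^t=1/(1-k)$. ∎

Now let $E$ be the event that play remains in one trap from some date onward. This event is unaffected by deleting finitely many initial plays. The Markov property and Lemma 4.2 therefore give, for every history $w$ and trap $T$,

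$$P_\gamma(E)\ \ge\ P_\gamma(w)\,\gamma^w(T)^{1/(1-k)}.$$

Maximize the right side over the finitely many traps and histories of length at most three. The maximum is continuous in $\gamma$, and it is positive everywhere by Lemma 4.1. Since $S$ is compact, there is $\eta>0$ with $P_\gamma(E)\ge\eta$ for all $\gamma$. Under any initial distribution, then,

$$P(E\mid\gamma_0,c_0,\dots,c_{t-1})=P_{\gamma_t}(E)\ge\eta .$$

Lévy's zero-one law states that $P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely whenever $(\mathcal F_t)$ is a filtration and $E\in\sigma(\bigcup_t\mathcal F_t)$ (Durrett 2019, Section 4.6). Hence $\mathbf 1_E\ge\eta$ almost surely, which means that $P(E)=1$. ∎

The proof uses somewhat less than is assumed. It needs (A1) only in the variable $\alpha$, and (A5) only for a most likely action. It needs (A4) only when the same action first fails and then succeeds.

## 5 Consequences for Cooperation

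This section derives the applications of Theorem 4.1. The arguments follow the outline of those in BMR.

Suppose that at each date each player independently *trembles* with probability $\epsilon$. A trembling player's updated strategy is replaced by a draw from a fixed measure, $\nu^A$ or $\nu^B$, with full support on that player's mixed strategies. For a distribution $\mu$ on $S$, let $\bar\mu(c)=\int\gamma(c)\,d\mu(\gamma)$ be the induced distribution of outcomes.

LEMMA **5.1** *Assume (A1).*

*(a) For $\epsilon>0$ there is a unique invariant distribution $\mu(F,G,\epsilon)$, and the law of the state converges to it from any start.*

*(b) If $(F_n,G_n,\epsilon_n)\to(F,G,\epsilon)$ with $\epsilon_n>0$ and $\epsilon\ge0$, then every weak limit point of $\mu(F_n,G_n,\epsilon_n)$ is invariant for $(F,G,\epsilon)$. In particular, $\mu(F,G,\epsilon)$ is continuous where $\epsilon>0$.*

*(c) Under the hypotheses of Theorem 4.1, let $U$ be the union of the traps. Every invariant distribution $\mu$ for $(F,G,0)$ has $\bar\mu(U)=1$. Moreover, $\bar\mu(F,G,\epsilon)(U)\to1$ as $\epsilon\to0$.*

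**Proof.** From every state, the transition probability dominates $\epsilon^2(\nu^A\times\nu^B)$. It therefore contracts total variation distance by the factor $1-\epsilon^2$, which gives (a). This is Doeblin's argument.

If $\varphi$ is continuous on $S$, then by (A1) the expectation of $\varphi(\gamma_1)$ given $\gamma_0=\gamma$ is jointly continuous in $(\gamma,F,G,\epsilon)$. It thus converges uniformly in $\gamma$ when the parameters converge, and the invariance equation passes to the limit. Together with uniqueness and the weak compactness of $\Delta(S)$, this gives (b).

Finally, start the tremble-free process from an invariant $\mu$. Then $\bar\mu(U)=P(c_t\in U)$ for all $t$, and this tends to one by Theorem 4.1. The last claim follows from (b) and compactness. ∎

An *equilibrium with nearly consistent aspirations* (ENCA) is a triple $(\mu^*,F^*,G^*)$ with two properties. First, $\mu^*$ is the weak limit of some sequence $\mu_n=\mu(F_n,G_n,\epsilon_n)$ with $\epsilon_n>0$ and $(F_n,G_n,\epsilon_n)\to(F^*,G^*,0)$. Second, the expected payoffs under $\mu^*$ are $(F^*,G^*)$. The triple is an *equilibrium with consistent aspirations* (ECA) if the sequence can be chosen so that the expected payoffs under each $\mu_n$ are $(F_n,G_n)$.

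Below, feasibility and efficiency refer to the convex hull of the pure payoff vectors.

COROLLARY **5.1** *Assume (A1)–(A5).*

*(i) Let $(F^*,G^*)$ be an efficient pure payoff vector with $F^*>\max_a\min_b f(a,b)$ and $G^*>\max_b\min_a g(a,b)$. Then some ENCA pays $(F^*,G^*)$ with probability one.*

*(ii) Suppose that $F^*$ is not a value of $f$, that $G^*$ is not a value of $g$, and that some outcome pays both players strictly more than $(F^*,G^*)$. Then no ENCA has aspirations $(F^*,G^*)$.*

*(iii) Let the game, the learning rules and the trembles be symmetric. Let $(\pi^*,\pi^*)$ be an efficient pure payoff vector that Pareto dominates some other feasible vector. Then some ECA has aspirations $(\pi^*,\pi^*)$. If no outcome divides the total $2\pi^*$ unequally, this ECA pays each player $\pi^*$ with probability one.*

**Proof.** (i) Let $D$ be the set of outcomes paying $(F^*,G^*)$, and put $(F_n,G_n)=(F^*-1/n,\,G^*-1/n)$. For large $n$, no payoff equals its recipient's aspiration, and efficiency makes $D$ the set of MF outcomes. The maxmin inequalities exclude UGB actions. By Lemma 5.1(c), there is $\epsilon_n\in(0,1/n)$ with $\bar\mu(F_n,G_n,\epsilon_n)(D)>1-1/n$. Any weak limit point is the required ENCA.

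(ii) By Lemma 5.1(b), such an ENCA $\mu^*$ would be invariant for $(F^*,G^*,0)$. Lemma 5.1(c) then gives $\bar\mu^*(U)=1$. A UGB row and a UGB column cannot coexist, since A would both succeed and fail where they cross. One player therefore succeeds throughout $U$. That player's expected payoff exceeds his or her aspiration, a contradiction.

(iii) When both aspirations equal $F$, uniqueness makes $\mu(F,F,\epsilon)$ symmetric. Let $e(F,\epsilon)$ be the common expected payoff. No action $a$ is UGB, because the players fare alike at $(a,a)$. As in (i), Lemma 5.1(c) shows that for large $n$, $e(\pi^*-1/n,\epsilon)\to\pi^*$ as $\epsilon\to0$. Choose $\epsilon_n\in(0,1/n)$ with

$$e(\pi^*-1/n,\epsilon_n)>\pi^*-1/n.$$

Averaging the payoffs at $(a,b)$ and $(b,a)$ shows, by efficiency, that $f+g\le2\pi^*$ at every outcome. The domination hypothesis makes this inequality strict at some outcome, and trembles give every outcome positive probability. Hence $e(\pi^*,\epsilon_n)<\pi^*$.

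The intermediate value theorem now yields $F_n\in(\pi^*-1/n,\pi^*)$ with $e(F_n,\epsilon_n)=F_n$. Any weak limit point of $\mu(F_n,F_n,\epsilon_n)$ is an ECA with aspirations $(\pi^*,\pi^*)$. Under it, $f+g$ has mean $2\pi^*$ and so equals $2\pi^*$ almost surely. The last assertion follows. ∎

Parts (i) and (ii) are Theorems 6.2 and 6.3 of BMR. Part (iii) is slightly weaker than their Theorem 6.1, which asserts the sure payoff without the proviso about unequal divisions. I do not prove that assertion when such a payoff tie is present. This qualification has no bearing on Theorem 4.1.

## 6 An Example

Assumption (A4) enters the proof only once, at date 3. To see that it is needed, consider the following game, taken from Figure 3 of Yongacoglu et al. (2024), and let $F=G=1/2$.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | (1,1) | (0,1) | (0,1) |
| **2** | (1,0) | (1,0) | (0,1) |
| **3** | (1,0) | (0,1) | (1,0) |

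The only trap is the top left corner. Under (A1)–(A5), if action 2 is the most likely for both players, the history $(2,2),(2,3),(2,2)$ makes that corner available.

Now give both players the rule $\alpha'=(1-\lambda)\alpha+\lambda R$, where $\lambda=\min\{1,2|f-F|\}$ and $R$ is defined as follows.

- After a failure, $R$ is the average of $\alpha$ and $(1/10,\,9/20,\,9/20)$.
- After a success with $a$, put $R(i)=\frac12\max\{\alpha(i)-1/10,\,0\}$ for $i\ne a$, and give the remaining weight to $a$.

Assumptions (A1) and (A3) are immediate. After a success, with $k=1-\lambda/2$, we have $\alpha'(a)\ge1-k(1-\alpha(a))$. This bound is positive and, by concavity, at least $\alpha(a)^k$, so (A2) holds. Every update satisfies $\alpha'(i)\ge\frac12(\alpha(i)-1/10)$. A weight of at least $1/3$ is therefore followed by weights of at least $7/60$ and $1/120$, so (A5) holds.

At the given aspirations $\lambda=1$. Start both players with zero weight on action 1. At any outcome other than the corner, exactly one player succeeds, and does so with action 2 or 3. If both weights on action 1 were at most $1/10$, the successful player's weight becomes zero and the other's remains at most $1/10$. By induction, the corner is never played. Theorem 4.1 is thus false if (A4) is deleted.

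## 7 Conclusion

The absorption theorem comes down to a covering of the payoff matrix by one row, one column and the remainder. Assumptions (A3)–(A5) make these three pieces available in turn, unless a trap has already appeared. Assumption (A2) gives play a chance of staying in the trap, and (A1) makes that chance uniform over states.

The covering is the only step of the proof that depends on there being two players. An extension to more players would need a replacement for Lemma 4.1, and that question is not addressed here.

## References

Bendor, J., D. Mookherjee and D. Ray (1994), "Aspirations, Adaptive Learning and Cooperation in Repeated Games," CentER Discussion Paper 9442, Tilburg University.

Bendor, J., D. Mookherjee and D. Ray (2001), "Reinforcement Learning in Repeated Interaction Games," *Advances in Theoretical Economics*, 1(1).

Durrett, R. (2019), *Probability: Theory and Examples*, fifth edition. Cambridge: Cambridge University Press.

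Izquierdo, L. R., S. S. Izquierdo, N. M. Gotts and J. G. Polhill (2007), "Transient and Asymptotic Dynamics of Reinforcement Learning in Games," *Games and Economic Behavior*, 61, 259–276.

Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998), "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80, 292–331.

Macy, M. W. and A. Flache (2002), "Learning Dynamics in Social Dilemmas," *Proceedings of the National Academy of Sciences*, 99, 7229–7236.

Yongacoglu, B., G. Hickey, G. Arslan, L. Pavel and S. Yüksel (2024), "Satisficing Paths to Equilibrium, Generalized Weakly Acyclic Games, and Learning," arXiv:2403.18086.

Young, H. P. (1993), "The Evolution of Conventions," *Econometrica*, 61, 57–84.
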